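# When Is a Shallow tanh Network Over-Scaled? A Phase Transition That Separates PINN from the Deep Ritz Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study elliptic problems on an interval, solved with $N$ random neurons $\tanh(w(x-b))$ whose weights are uniform in $(-S,S)$. Taking $S$ proportional to $N$ reduces frequency bias, but accuracy is observed to deteriorate when the factor is too large. We prove that the effect depends on the formulation of the equation. The Deep Ritz Method (DRM) converges for every ratio $D=N/S$. The Physics-Informed Neural Network (PINN), on the same trial space, has a critical ratio $0<D_c<\infty$. For small $D$ its exact minimizer fails to converge, even in $L^2$, for every nonconstant solution. The ratio also determines the order of the method. The error on analytic solutions and the condition number lie between powers of $N$ whose exponents grow linearly in $D$, up to a logarithm.

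## 1 Introduction

When a PDE is solved with a shallow neural network, the differential operator amplifies high frequencies and the network suppresses them. He, Liang, Zhao and Zhong [1] analyzed this competition for PINN [3] and DRM [4] in one dimension. For $\mathrm{ReLU}^p$ activations they showed that the network dominates, and that the condition number is a power of the width with exponent linear in $p$.

For activations such as tanh, a remedy is to draw the weights from a range $(-S,S)$ that grows with the width $N$ [1, 2]. In the experiments of [1, Section 4.1], accuracy first improves with $S$ and then deteriorates, a phenomenon called *over-scaling*. That study is numerical. It leaves open whether there is a true threshold, whether it depends on the formulation, and what accuracy and conditioning the scaling $S\propto N$ gives.

We answer these questions for tanh. The mechanism is that uniform weights populate all scales equally. For each dyadic length $y$ between $1/S$ and $1$, an interval of length $y$ contains of order $D=N/S$ neurons of width about $y$. Heuristically, each scale reduces the $H^1$ error by a factor depending on $D$ and passes the remainder to the next scale. Any such reduction is enough for DRM. PINN measures one more derivative, so it loses a factor of two per scale and converges only if the reduction outweighs that loss.

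Our contributions are the following.

- DRM converges whenever $S\to\infty$ and $S=o(N\log N)$. It fails when $S\gg N\log^2N$.
- PINN has a phase transition at a ratio $D_c\in(0,\infty)$ that does not depend on the equation.
- At a fixed ratio there is no spectral accuracy. The order of convergence in $H^1$ lies between $cD/\log(2+D)$ and $\varepsilon+C_\varepsilon D$, and the condition number is polynomial in $N$.

The negative results allow arbitrary output coefficients and assume exact integration and exact optimization. No choice of solver or preconditioner can remove them.

Section 2 reviews related work. Section 3 states the main results and reduces them to three estimates, which are proved in Appendix A. Section 4 treats GELU and higher dimensions, and Section 5 concludes.

## 2 Related Works

### 2.1 Networks with a fixed hidden layer

Freezing a random hidden layer gives the random feature method [5]. Ming and Yu [6] prove spectral convergence for random Fourier features, and exponential decay of singular values for tanh features. Fu and Wang [7] obtain optimal Sobolev rates for deterministic and random sigmoidal networks. For $\mathrm{ReLU}^p$, Liu, Mao and Xu prove optimal approximation rates [8] and sharp condition numbers on spheres [9].

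For smooth activations, these works give sufficient conditions for accuracy and lower bounds on condition numbers. Over-scaling calls for the opposite inequalities: a lower bound on the error for a fixed smooth solution, and an upper bound on the condition number. We know of no earlier result of either kind for random tanh networks with $S\propto N$.

### 2.2 Classical methods

The closest analogue of our transition is the density theory of Bergman spaces [10], including their random zero sets [11, 12]. There each kernel has one pole, so a function vanishing at prescribed points annihilates the whole system. A tanh neuron has an infinite lattice of poles, and together these are too dense for such a construction. We cancel only nearby poles and damp the others by a random amount. Exponential damping of this kind goes back to Carleman and appears in Jones's interpolation formula [13].

Our upper bounds use the randomized Kaczmarz iteration [14] and a small-ball argument in the style of Koltchinskii and Mendelson [15]. We also use three published facts.

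**(F1)** [16] Let $\Pi$ be a Poisson process with diffuse intensity $\mu$, and let $F,v\ge0$. Then
$$\mathbb E\sum_{x_1,\dots,x_m\in\Pi\ \text{distinct}}F(x_1,\dots,x_m,\Pi)=\int\mathbb E\,F(x_1,\dots,x_m,\Pi\cup\{x_1,\dots,x_m\})\,d\mu^m,$$
and $\mathbb E\exp\sum_{x\in\Pi}v(x)=\exp\int(e^v-1)\,d\mu$.

**(F2)** [17] If $P$ is a polynomial of degree $p$ on a planar rectangle $\Delta$, and $E\subset\Delta$ has at least half its area, then $\sup_\Delta|P|\le16^p\sup_E|P|$.

**(F3)** [18] Consider a class of sets of VC dimension at most $h$, and $n\ge Ch$ independent samples. Except with probability $e^{-cn}$, the samples meet every set in the class that has probability at least $1/4$.

## 3 Scaled tanh Networks for Elliptic PDEs

Let $I=(-1,1)$ and consider
$$Lu:=-(\alpha_1u')'+\alpha_0u=f\ \text{ in } I,\qquad u(\pm1)=g_\pm .$$
We assume $0<\alpha_1\in C^1(\bar I)$, $0\le\alpha_0\in L^\infty$ and $f\in L^2$, so that $u\in H^2$. Function spaces are on $I$ unless stated otherwise. Positive constants $c,C$ may change from line to line.

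### 3.1 PINN and DRM with a random basis

Write $\varphi_{w,b}(x)=\tanh(w(x-b))$. As in [1], draw $w_j\sim\mathcal U(-S,S)$ and $b_j\sim\mathcal U(I)$ independently. Set
$$\varphi_j=\varphi_{w_j,b_j},\qquad V_N=\operatorname{span}\{1,\varphi_1,\dots,\varphi_N\},\qquad E_m(u)=\operatorname{dist}_{H^m}(u,V_N).$$
The constant function is the output bias. Since tanh is odd, we may take all $w_j>0$.

Let $u_N^{\rm PINN}$ minimize $\|Lv-f\|_{L^2}^2$ over $V_N$, with the boundary conditions imposed as constraints or by a quadratic penalty of fixed weight. Let $u_N^{\rm DRM}$ minimize the Ritz energy over $V_N$ under the boundary constraints. For DRM with a penalty, $u$ should be replaced by the minimizer of the penalized energy over $H^1$.

The form $\|Lv\|_{L^2}^2+v(1)^2+v(-1)^2$ is equivalent to $\|v\|_{H^2}^2$. Céa's lemma therefore gives
$$\|u_N^{\rm DRM}-u\|_{H^1}\le CE_1(u),\qquad \|u_N^{\rm PINN}-u\|_{H^2}\le CE_2(u).\tag{1}$$
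With constraints, (1) requires correcting the boundary values of a best approximant. This is done with the constant and an approximant of the function $x$. Wherever we use (1), the same approximation result supplies the latter.

### 3.2 Main results

Throughout, $N\to\infty$ and $S\to\infty$.

**Theorem 3.1 (DRM).** *If $S=o(N\log N)$, then $u_N^{\rm DRM}\to u$ in $H^1$ in probability. If $S/(N\log^2N)\to\infty$, then $\inf_{v\in V_N}\|v'-u'\|_{L^2}\to\|u'\|_{L^2}$ in probability.*

**Theorem 3.2 (PINN).** *There is an absolute constant $D_c\in(0,\infty)$ such that the following holds when $N/S\to D\in(0,\infty)$.*

*(a) If $D>D_c$, then $u_N^{\rm PINN}\to u$ in $H^2$ in probability, for every $u\in H^2$.*

*(b) If $D<D_c$, there is a closed subspace $T\subset H^2$ of infinite codimension such that, for every $u\notin T$,*
$$\lim_{t\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\big(\|u_N^{\rm PINN}-u\|_{L^2}\le t\big)=0.$$

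*(c) If $D$ is sufficiently small, $T$ consists of the constants.*

Let $\kappa_N$ be the condition number of the Gram matrix of $1,\varphi_1,\dots,\varphi_N$ in any fixed inner product whose norm lies between $c\|\cdot\|_{L^2}$ and $C\|\cdot\|_{H^2}$. This includes the PINN and DRM matrices with boundary penalty.

**Theorem 3.3 (order and conditioning).** *There are absolute constants $c,C$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that if $N/S\to D\in(0,\infty)$, each of the following holds with probability tending to one.*

*(a) If $u$ is analytic on $\bar I$, then $E_1(u)\le N^{-cD/\log(2+D)}$. For $D\ge C$ the same bound holds for $E_2(u)$.*

*(b) If $u\in C^\infty(\bar I)$ is not constant, then $E_1(u)\ge N^{-\varepsilon-C_\varepsilon D}$ and $E_0(u)\ge N^{-1-\varepsilon-C_\varepsilon D}$.*

*(c) $N^{cD/\log(2+D)}\le\kappa_N\le N^{C(1+D)}$.*

Thus $N/S$ plays the role that the power $p$ plays for $\mathrm{ReLU}^p$ networks in [1].

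### 3.3 The Poisson model and its approximation power

Let $\Pi_D$ be the Poisson process on $(0,\infty)\times I$ with intensity $\frac D2\,dw\,db$. Let $V_D(S)$ be the span of $1$ and the neurons of $\Pi_D$ with $w\le S$. These neurons are independent and uniform, and their number is Poisson with mean $DS$.

If $N/S\to D$ and $D_-<D<D_+$, we can therefore couple the models so that
$$V_{D_-}(S)\subset V_N\subset V_{D_+}(S)\quad\text{with probability tending to one.}\tag{2}$$
The inclusions hold for the sets of neurons themselves. The laws of $\Pi_{D_\pm}$ do not depend on $N$.

The first estimate shows that even a very low density reduces the error at every scale.

**Proposition 3.4.** *Let $\psi\in C^1(\mathbb R)$ be even, with $|\psi|+|\psi'|\le Ce^{-|t|}$, $\psi(0)\ne0$ and $\int\psi>0$. Put $\gamma=(\int\psi)^2/\int\psi^2$. There is $D_0>0$ such that, for $D\le D_0$, $S\ge1$ and $r\in H^1$,*
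$$\mathbb E\operatorname{dist}_{L^2}^2\big(r,\ \operatorname{span}\{\psi(w(\cdot-b)):(w,b)\in\Pi_D,\ w\le S\}\big)\le2\|r\|_{H^1}^2\,S^{-\gamma D/2+CD^{3/2}}.$$

*Proof.* See Appendix A.1. ∎

For $\psi=\tanh'$ one has $\gamma=3$. The second estimate concerns high densities.

**Proposition 3.5.** *There are $c>0$ and $D_1>2$ such that, for $u$ analytic on $\bar I$, $R>0$, $D\ge D_1$ and $S\ge S_0(u,R)$,*
$$\mathbb E\operatorname{dist}_{H^2}\big(u,\ \operatorname{span}\{1,\varphi_{w,b}:(w,b)\in\Pi_D,\ R<w\le S\}\big)\le S^{-cD/\log D}.$$

*Proof.* See Appendix A.2. ∎

### 3.4 Stability of the coefficients

The central estimate says that a Sobolev norm of a network controls all its coefficients, uniformly in the width. It holds although $\Pi_D$ contains arbitrarily large and arbitrarily tight clusters of neurons.

**Theorem 3.6.** *For each $\varepsilon>0$ there are $C_\varepsilon,R,\delta>0$ with the following property. If $s>1+\varepsilon+C_\varepsilon D$, then almost surely there is $C(\Pi_D)<\infty$ such that*
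$$\sum_jw_j^{\delta}|a_j|\le C(\Pi_D)\,\Big\|a_0+\sum_ja_j\varphi_j\Big\|_{H^s}\tag{3}$$
*for all finite sums over neurons of $\Pi_D$ with $w_j\ge R$.*

*Proof.* See Appendix A.3. ∎

Fix $s$. Let $X$ be the closed span in $H^s$ of $1$ and all neurons of $\Pi_D$. Let $X_R$ be the closed span of $1$ and the neurons with $w\ge R$.

**Lemma 3.7.** *The event $\operatorname{codim}X=\infty$ has probability zero or one.*

*(a) If its probability is zero, then $X=H^s$ almost surely at every larger density.*

*(b) If its probability is one, then almost surely no neuron lies in the closed span of $1$ and the other neurons. Moreover, for each fixed $u$, the event $u\in X$ agrees almost surely with $u\in\bigcap_RX_R$, and so has probability zero or one.*

*Proof.* Only finitely many neurons have $w<R$. The first assertion is therefore Kolmogorov's zero–one law.

For $\ell\in(H^s)^*$, the function $(w,b)\mapsto\ell(\varphi_{w,b})$ is real analytic on $\mathbb R^2$. If it vanishes identically, differentiation at $w=0$ shows that $\ell$ annihilates $(x-b)^n$ for every odd $n$ and every $b$. Then $\ell$ annihilates all polynomials, so $\ell=0$. Consequently a proper closed subspace contains $\varphi_{w,b}$ only for a null set of $(w,b)$.

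For (a), add an independent Poisson process. Each new neuron almost surely lowers a finite positive codimension by one.

For (b), the subspace $X+\mathbb Ru$ is almost surely proper. By (F1), almost surely no neuron lies in the closed span of $1$, $u$ and the other neurons. If $u\in X$, write $u=v+\sum_{w_j<R}a_j\varphi_j$ with $v\in X_R$. All these $a_j$ must then vanish, so $u\in X_R$. ∎

**Corollary 3.8.** *Let $s>1+\varepsilon+C_\varepsilon D$. Each of the following holds almost surely, with random constants independent of $S\ge1$.*

*(a) $X$ has infinite codimension, and a given nonconstant $u\in H^s$ lies outside $X$.*

*(b) Every $v=a_0+\sum a_j\varphi_j\in V_D(S)$ satisfies $|a_0|+\sum|a_j|\le CS^{s+\varepsilon}\|v\|_{L^2}$.*

*(c) A given nonconstant $u\in C^\infty(\bar I)$ satisfies $\operatorname{dist}_{H^m}(u,V_D(S))\ge cS^{m-s-\varepsilon}$ for $m=0,1$.*

*Proof.* Apply (3) at a slightly larger density. The infinitely many added neurons with $w\ge R$ are linearly independent modulo $X_R$, so $X$ has infinite codimension.

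By (3), a function $v\in X_{R'}$ with $R'\ge R$ has oscillation at most $C(R')^{-\delta}\|v\|_{H^s}$. Hence $\bigcap X_{R'}$ consists of the constants, and Lemma 3.7(b) gives (a).

The same lemma shows that the finitely many coefficients with $w_j<R$ are bounded functionals of $v$. Together with (3), this gives
$$|a_0|+\sum|a_j|\le C\|v\|_{H^s}.$$
It follows that $\|v\|_{H^n}\le C_nS^n\|v\|_{H^s}$ on $V_D(S)$, for every integer $n>s$.

Put $e=v$ in case (b) and $e=v-u$ in case (c). In case (c), part (a) gives $\|e\|_{H^s}\ge c$. Thus $\|e\|_{H^n}\le C_nS^n\|e\|_{H^s}$ in both cases. Interpolating $H^s$ between $H^m$ and $H^n$ yields
$$\|e\|_{H^s}\le C\,S^{n(s-m)/(n-s)}\|e\|_{H^m}.$$
Taking $n$ large proves (b) and (c). ∎

### 3.5 Proofs of the main results

*Proof of Theorem 3.1.* Decrease $D_0$ so that the exponent in Proposition 3.4 is at most $-D$ for $\psi=\tanh'$. Let $D'=\min\{D_0,N/(2S)\}$. We can couple so that $V_N\supset V_{D'}(S)$ with probability tending to one. If $S=o(N\log N)$, then $D'\log S\to\infty$. Proposition 3.4 with $r=u'$, followed by (1), proves convergence.

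Now let $S/(N\log^2N)\to\infty$. We can couple so that $V_N\subset V_1(S)$ with probability tending to one. By Corollary 3.8(b) there is a constant $K$ such that, with probability tending to one, every $v\in V_N$ with $\|v'\|_{L^2}=1$ has $\sum_{j\ge1}|a_j|\le S^K$. Then $|v'|\le4/S$ outside the set
$$U=I\cap\bigcup_j\{x:|x-b_j|\le(K+1)(\log S)/w_j\}.$$
We have $\mathbb E|U|\le C(N/S)\log^2S\to0$. Hence $|\langle v',u'\rangle|\le\|u'\|_{L^2(U)}+C/S\to0$ in probability, uniformly over such $v$. ∎

*Proof of Theorem 3.2.* Take $s=2$. Let $D_c$ be the supremum of the densities at which $X$ almost surely has infinite codimension. Corollary 3.8(a) with $\varepsilon=1/2$ gives $D_c>0$. Proposition 3.5, applied to the monomials, gives $D_c\le D_1$.

If $D>D_c$, choose $D_-\in(D_c,D)$. At density $D_-$ we have $X=H^2$ by Lemma 3.7(a). Now (1) and (2) give (a).

If $D<D_c$, choose $D_+\in(D,D_c)$ and form $X$ at density $D_+$. Put $T=\{u:\mathbb P(u\in X)=1\}$. This is a closed subspace. By separability it is almost surely contained in $X$, so it has infinite codimension. If $u\notin T$, then $u\notin X$ almost surely, by Lemma 3.7(b).

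The norms $\|u_N^{\rm PINN}\|_{H^2}$ are bounded in probability. To see this, compare the loss with that of a combination of $1$ and the first neuron of $\Pi_{D_-}$ which satisfies the boundary conditions.

For each $K$, the set $\{v\in X:\|v\|_{H^2}\le K\}$ is compact in $L^2$. Its $L^2$ distance from $u$ is therefore an almost surely positive random variable, whose law does not depend on $N$. With (2), this proves (b). Part (c) is Corollary 3.8(a). ∎

*Proof of Theorem 3.3.* For (a), use (2) and Markov's inequality. Apply Proposition 3.5 at density $D/2$ if $D\ge2D_1$, and Proposition 3.4 at density $\min\{D/2,D_0\}$ otherwise. Part (b) is Corollary 3.8(c) at density $2D$, after renaming constants.

The largest eigenvalue of the Gram matrix is at most $CNS^4$. Corollary 3.8(b) bounds the smallest from below, which gives the upper bound in (c).

The smallest eigenvalue is at most $C$, as the constant function shows. The largest is at least $cN$, as one sees on $(1/2,1)$ by summing the neurons with $b_j<0$ and $w_j\ge1$. This gives the lower bound for $D\le2D_1$.

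For larger $D$, condition on the neuron of $\Pi_{D/2}$ with the smallest weight. By Proposition 3.5, the other neurons and the constant approximate it within $N^{-cD/\log D}$ in $H^2$. This bounds the smallest eigenvalue from above and completes (c). ∎

## 4 Other Activations and Higher Dimensions

Proposition 3.4 needs only a derivative of the activation that is a localized bump with nonzero integral. For tanh this is the first derivative. For GELU it is the second, $\psi(t)=(2-t^2)e^{-t^2/2}/\sqrt{2\pi}$. Applying the proposition to $r=u''$ for smooth $u$, and then using density in $H^2$, gives the following.

**Corollary 4.1.** *For GELU networks with an affine output term, $u_N^{\rm PINN}\to u$ in $H^2$ in probability whenever $S\to\infty$ and $S=o(N\log N)$.*

In dimension $d$, convergence at every density holds up to the index $(d+1)/2$. Theorem 3.6 shows that this index is optimal for $d=1$.

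**Proposition 4.2.** *Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain and $s=(d+1)/2$. Draw $w_j$ uniformly from the ball of radius $S$ and $b_j$ uniformly from $\Omega$, with $N/S^d\to D\in(0,\infty)$. For every $u\in H^s(\Omega)$, the $H^s$ distance from $u$ to the span of $1$ and the functions $\tanh(w_j\cdot(x-b_j))$ tends to zero in probability.*

*Proof.* By coupling, it suffices to prove almost sure completeness for a Poisson process of intensity $c\,dw\,db$. Let $\ell\in H^{-s}(\mathbb R^d)$ be supported in $\bar\Omega$ and annihilate $1$ and all neurons. For $\theta\in\mathbb S^{d-1}$ put
$$F(\theta,t,y)=\ell\big(\tanh((\theta\cdot x-t)/y)\big).$$
Its Fourier transform in $t$ is $2i\,m(y\xi)\hat\ell(\xi\theta)/\xi$, where $m(\xi)=(\pi\xi/2)/\sinh(\pi\xi/2)$. Since $\hat\ell(0)=0$ and $2s=d+1$, the function $F(\cdot,\cdot,y)$ converges in $L^2(\mathbb S^{d-1}\times\mathbb R)$ as $y\to0$. Its limit $G$ has transform $2i\hat\ell(\xi\theta)/\xi$.

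All polynomial multiples of $\ell$ lie in $H^{-s}$. Dominated convergence therefore gives $y^{|\alpha|}\partial^\alpha F\to0$ in $L^2$ for every derivative in $(\theta,t,y)$ of order $|\alpha|\ge1$.

Partition $\mathbb S^{d-1}\times\mathbb R$ into regular cells $Q$ of size $2^{-k}$. By Sobolev embedding,
$$\sum_Q|Q|\,\big(\operatorname{osc}_{Q\times[2^{-k-1},2^{-k}]}F\big)^2\to0 .$$
Call $Q$ occupied if it contains the hyperplane of a neuron with $2^k\le|w|<2^{k+1}$. Since $F$ vanishes at the neurons, the integral of $G^2$ over the occupied cells tends to zero.

On a compact set of hyperplanes meeting $\Omega$, cells are occupied independently, with probability bounded below. Almost surely, a fixed positive fraction of every box in a countable base of that set is occupied for all large $k$. Approximating $G^2$ by step functions gives $G=0$ on the hyperplanes that meet $\Omega$. On those that miss $\bar\Omega$, we have $G=0$ because $\ell(1)=0$. Hence $\ell=0$. ∎

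## 5 Discussion and Conclusion

Scaling a random tanh network in proportion to its width makes it a method of finite order, with an order and a conditioning exponent governed by $N/S$. Over-scaling lowers that order. The weak formulation then converges more slowly, while the strong formulation eventually stops converging. When $N/S$ is small, PINN misses the solution although its trial space contains $H^1$ approximations that converge to it.

Several questions remain. The proofs give no useful numerical value for $D_c$ and do not treat $D=D_c$. They identify $T$ with the constants only for small $D$. Theorems 3.1 and 3.3 each leave a logarithmic gap. For $N\propto S^d$, Proposition 4.2 rules out a PINN threshold when $d\ge3$, and the case $d=2$ is open. All results concern a fixed hidden layer.

## Appendix A. Proofs

### A.1 Proof for Proposition 3.4

Write $\psi_{w,b}=\psi(w(\cdot-b))$ and $\mu=\int\psi$. Unmarked norms and inner products are those of $L^2(I)$. For $w\ge1$ and $b\in I$,
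$$\frac cw\le\|\psi_{w,b}\|^2\le\frac1w\int\psi^2,\qquad\|\psi_{w,b}'\|^2\le Cw.$$
Visit the neurons with $1\le w\le S$ in order of increasing $w$. At each one, replace the residual $r$ by $r-a\psi_{w,b}$, where $a=\langle r,\psi_{w,b}\rangle/\|\psi_{w,b}\|^2$.

Put $A_wr(b)=w\langle r,\psi_{w,b}\rangle$. Then $|a|\le C|A_wr(b)|$, and $\|A_wr\|\le C\|r\|$ by Young's inequality. Since $\|r\|_\infty^2\le C\|r\|\|r\|_{H^1}$, the zero extension $\tilde r$ satisfies
$$\|\tilde r-\tilde r(\cdot-h)\|_{L^2(\mathbb R)}^2\le C|h|\,\|r\|\|r\|_{H^1}.$$
Moreover,
$$\langle A_wr,r\rangle=\mu\|r\|^2-\tfrac12\int\psi(t)\,\|\tilde r-\tilde r(\cdot-t/w)\|_{L^2(\mathbb R)}^2\,dt .$$
Therefore
$$\|A_wr\|^2\ge2\mu\langle A_wr,r\rangle-\mu^2\|r\|^2\ge\mu^2\|r\|^2-\frac Cw\|r\|\|r\|_{H^1}.$$

In the variable $t=\log w$, neurons arrive at rate $\frac D2w\,db\,dt$, independently of the past. A neuron lowers $\|r\|^2$ by at least $A_wr(b)^2/(w\int\psi^2)$. It changes $\|r'\|^2$ by $-2a\langle r',\psi_{w,b}'\rangle+a^2\|\psi_{w,b}'\|^2$. By Young's inequality, the integral of this change over $b$ is at most $C(\|r\|\|r'\|+w\|r\|^2)$.

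Consequently $e(t)=\mathbb E\|r\|^2$ and $g(t)=w^{-2}\,\mathbb E\|r\|_{H^1}^2$ satisfy
$$e'\le-\tfrac{\gamma D}2e+CD\sqrt{eg},\qquad g'\le-2g+CD(e+g).$$
Let $\eta=K\sqrt D$ with $K$ a large constant, and use $\sqrt{eg}\le\eta e+g/\eta$. For small $D$ we obtain
$$(e+\eta g)'\le-\big(\tfrac{\gamma D}2-CD^{3/2}\big)(e+\eta g).$$
Integrating from $0$ to $\log S$ proves the claim. ∎

### A.2 Proof for Proposition 3.5

Let $\ell\in(H^2)^*$ be real, have norm at most one, and annihilate the span in question. Extend it complex linearly. We must bound $|\ell(u)|$ uniformly in $\ell$.

At level $k\ge1$, partition $I$ into intervals $J$ of length $y_k=4\cdot8^{-k}$, with midpoints $x_J$. Let
$$\mathcal R_k=\{z:|\operatorname{Re}z|\le1+y_k/4,\ |\operatorname{Im}z|\le y_k/4\}.$$
Let $m_J$ be the supremum of $|\ell(v)|$ over functions $v$ holomorphic near $\mathcal R_k$ with
$$|v'(z)|\le y_k^{-1}e^{-|\operatorname{Re}z-x_J|/y_k}\quad\text{on }\mathcal R_k.\tag{4}$$
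Since $\ell(1)=0$, we may assume $v(x_J)=0$, so that $|v|\le C$. Cauchy's estimate gives $m_J\le Cy_k^{-2}$.

Define $\Gamma_J=\bar J$ for an interior interval. If $J$ touches $\pm1$, add to $\bar J$ the segments $\pm[1,1+y_k]$ and $\pm(1+y_k)+i[-\pi y_k,0]$.

**Step 1: passing to the next level.** Let $v$ satisfy (4) for an interval $J$ of level $k-1$, and put $y=y_k$. For $x\in I$,
$$v(x)=\frac1{2\pi iy}\oint v(z)\coth\frac{z-x}y\,dz,$$
where the contour bounds the rectangle $|\operatorname{Re}z|\le1+y$, $|\operatorname{Im}z|\le\pi y/2$. Since $\coth(t\pm i\pi/2)=\tanh t$, the horizontal sides contribute
$$\frac1{2\pi iy}\int_{-1-y}^{1+y}\big[v(b+i\pi y/2)-v(b-i\pi y/2)\big]\varphi_{1/y,b}(x)\,db.$$
The vertical sides contribute superpositions of $\varphi_{1/y,b}$ of bounded total mass, with $b$ on the two vertical segments defined above. Hence
$$m_J\le\sum_{J'\text{ of level }k}P_{JJ'}\sup_{b\in\Gamma_{J'}}|\ell(\varphi_{1/y,b})|,\tag{5}$$
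where $P_{JJ'}=Ce^{-|x_J-x_{J'}|/y_{k-1}}+C\,\mathbf 1\{J'\text{ touches }\pm1\}$. This matrix is deterministic and has bounded row sums.

**Step 2: the gain on one interval.** Let $J$ have level $k$, with $R<1/y$ and $2/y\le S$. We claim that
$$\sup_{b\in\Gamma_J}|\ell(\varphi_{1/y,b})|\le\epsilon_Jm_J,\qquad\mathbb E\,\epsilon_J\le Ce^{-cD/\log D},\tag{6}$$
where $\epsilon_J$ depends only on the neurons in $[1/y,2/y]\times J$.

Rescale so that $y=1$, $x_J=0$ and $m_J=1$; the case $m_J=0$ is trivial. Then $|\ell(v)|\le\|v'\|_*$, where $\|g\|_*=\sup e^{|\operatorname{Re}z|}|g(z)|$ over the rescaled rectangle. By Hahn–Banach, the functional $v'\mapsto\ell(v)$ extends with the same norm to all functions with $\|g\|_*<\infty$.

Put $F(w,b)=\ell(\varphi_{w,b})$. The norm $\|\varphi_{w,b}'\|_*$ is bounded for $(w,b)$ in a fixed complex neighborhood of $(1,0)$. It is also bounded for $w=1$ and $b$ within distance $1/4$ of $\Gamma_J$. On both sets $F$ is holomorphic and $|F|\le C$. In particular, $\epsilon_J=C$ is always admissible.

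Fix $\eta>0$ so small that, on $\Delta=[1,1+\eta]\times[-\eta,\eta]$, the function $F$ is within $C\,100^{-p}$ of its Taylor polynomial of degree $p$. Put $\delta=40^{-p}$. By (F2), for large $p$,
$$\sup_\Delta|F|\ge2^{-p}\quad\Longrightarrow\quad|F|\ge4\delta\ \text{ on at least half of }\Delta.\tag{7}$$

Next we approximate $\varphi_{w,b}'$, for $(w,b)\in\Delta$, within $\delta$ in $\|\cdot\|_*$. Replace it by zero where $|\operatorname{Re}z|\ge Cp$. Cover the rest of the rectangle by $O(\log p)$ discs with real centers $x$ and radii $\max\{1/2,|x|/8\}$. On the doubled discs, $\varphi_{w,b}'$ is holomorphic and bounded by $Ce^{-3|x|/2}$. Piecewise Taylor polynomials of degree $Cp$ therefore suffice.

The Taylor coefficients are fixed functions of $(w,b)$. Thus $F$ is uniformly within $\delta$ of an element of a real space $\mathcal F$ of functions on $\Delta$. This space has dimension at most $Cp\log p$ and does not depend on $\ell$.

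The sets $\{G>2\delta\}$ with $G\in\mathcal F$ have VC dimension at most $\dim\mathcal F+1$. The number of neurons in $\Delta$ is Poisson with mean $\eta^2D$. Take $p=\lfloor c_0D/\log D\rfloor$ with $c_0$ small. By (F3), except with probability $Ce^{-cD}$, every such set that covers a quarter of $\Delta$ contains a neuron.

On this event $\sup_\Delta|F|<2^{-p}$. Otherwise, by (7), one of $\pm F$ would be at least $4\delta$ on a quarter of $\Delta$. Some neuron would then have $|F|>\delta$, whereas $F$ vanishes at every neuron.

The two-constants theorem, applied to $F(1,\cdot)$ on the $1/4$-neighborhood of $\Gamma_J$, now gives $|F(1,b)|\le C2^{-cp}$ on $\Gamma_J$. This proves (6).

**Step 3: iteration.** A fixed multiple of $u$ satisfies (4) at some level $k_0$ with $1/y_{k_0}>R$. Let $n$ be the last level with $2/y_n\le S$. Iterate (5) and (6) from level $k_0$ to level $n$, and use $m_J\le CS^2$ at level $n$. The resulting bound does not depend on $\ell$. Factors from different levels are independent, so
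$$\mathbb E\sup_\ell|\ell(u)|\le C_{u,R}\,S^2\big(Ce^{-cD/\log D}\big)^{n-k_0}.$$
For large $S$ we have $n-k_0\ge\frac14\log S$. Choosing $D_1$ large finishes the proof. ∎

### A.3 Proof for Theorem 3.6

We construct approximate coefficient functionals and correct them by a Neumann series with random weights. We first choose $\varepsilon$ small, then $M$ large, then $A$ large. None of these depends on $D$. Constants $c,C$ are absolute unless they carry a subscript.

Put $\varrho=3/2$. A neuron has *level* $k$ if $\varrho^k\le w_j<\varrho^{k+1}$. We keep only the levels $k\ge k_0$, where $R=\varrho^{k_0}\ge M$. Below, $k$ denotes the level of neuron $j$.

Write $y_j=1/w_j$. The poles of $\varphi_j$ are $b_j+i\pi my_j/2$ with $m$ odd. We denote this set by $P_j$, and the pole with $m=1$ by $z_j$. Almost surely the sets $P_j$ are disjoint. Define
$$d_j(x)=(\varrho^k|x-b_j|)^{1/4}.$$

**Step 1: the weights.** Let $\mathcal N_j$ consist of the poles $p\ne z_j$ of neurons of level at most $k+1$ for which $|p-b_j|\le My_j$. Put $n_j=|\mathcal N_j|$ and
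$$B_j=\sum_{p\in\mathcal N_j}\Big(A+\log\frac{2My_j}{|z_j-p|}\Big)\ \ge\ An_j .$$
Each neuron of level $k$ centered within $\varrho^{-k}$ of $b_j$, including $j$ itself, contributes a pole to $\mathcal N_j$. Hence $n_j\ge1$. Summing over intervals of length $\varrho^{-k}$ gives
$$\sum_{j\text{ of level }k}e^{-n_j-d_j(x)}\le C.\tag{8}$$

Set $\omega_k=0$ for $k<k_0$, and write $\beta_k=\omega_k-\omega_{k-1}$. For $k\ge k_0$ define recursively
$$\tau_j=\varepsilon\Big(B_j+\sum_{l\le k-2}\varrho^{-(k-l)/8}\beta_l(b_j)\Big),\qquad W_j=e^{\omega_{k-2}(b_j)},$$
$$\omega_k(x)=\varepsilon+\max\Big\{\omega_{k-1}(x),\ \omega_{k-2}(x)+\max_{j\text{ of level }k}\big(B_j+5\tau_j-d_j(x)\big)\Big\}.\tag{9}$$
An empty maximum is $-\infty$. Thus $\beta_k\ge\varepsilon$ for $k\ge k_0$. Also $\tau_j\ge\Theta n_j$, where $\Theta=\varepsilon A$ is as large as we wish. By induction,
$$|\omega_k(x)-\omega_k(x')|\le\sum_{l\le k}(\varrho^l|x-x'|)^{1/4}\le C(\varrho^k|x-x'|)^{1/4}.\tag{10}$$

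By (9) and (10), $\log W_j+B_j+5\tau_j\le\omega_k(x)+Cd_j(x)$. Together with (8), this gives, for any fixed $c>0$ and large $\Theta$,
$$\sum_{j\text{ of level }k}W_j\,e^{B_j+4\tau_j-c\tau_jd_j(x)}\le Ce^{-\Theta/2}e^{\omega_k(x)}.\tag{11}$$

**Step 2: approximate coefficient functionals.** Work on $\mathbb C\setminus[-1,1]$, with $\sqrt{z^2-1}\sim z$ at infinity. The function $\zeta(z)=z-\sqrt{z^2-1}$ satisfies
$$|\zeta(z)|\le\min\{1,1/|z|\},\qquad|\zeta(z_j)|^{-1}\le1+Cy_j^{1/2}.$$

The function $T_j(z)=(z-b_j)/\sqrt{z^2-1}$ is a convex combination of $\sqrt{(z-1)/(z+1)}$ and its reciprocal, so it has positive real part. Put
$$Q_j=3\big(T_j/|T_j(z_j)|\big)^{1/2},\qquad t_j(z)=\frac{|z-b_j|}{y_j(1+|z|)}.$$
Let $e=\pm1$ be the endpoint nearest $b_j$. Then
$$|z+e|\le(1+|z|)\,|z_j+e|,\qquad|z-e|\le(1+|z-b_j|/y_j)\,|z_j-e|.$$
It follows that $|T_j(z)/T_j(z_j)|\ge\frac2\pi(t_j/2)^{1/2}$ when $t_j\ge1$. Since $\operatorname{Re}Q_j\ge|Q_j|/\sqrt2$, we obtain
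$$\operatorname{Re}Q_j\ge t_j^{1/4}-1\ \text{ everywhere},\qquad|Q_j(z_j)|=3.$$

Define
$$H_j(z)=\frac1{y_j}\Big(\frac{\zeta(z)}{\zeta(z_j)}\Big)^{k+3}e^{-\tau_j(Q_j(z)-Q_j(z_j))}\prod_{p\in\mathcal N_j}\frac{(z-p)\,\zeta(z)}{(z_j-p)\,\zeta(z_j)}.$$
Then $H_j(z_j)=1/y_j$ and $H_j=0$ on $\mathcal N_j$. Also $H_j=O(|z|^{-k-3})$ at infinity.

Each factor in the product has modulus at most $CMy_j|z_j-p|^{-1}\exp(t_j^{1/4})$. For large $A$ we have $\tau_j\ge2n_j$, and hence
$$|H_j(z)|\le\frac{1}{y_j(1+|z|)^3}\exp\big(B_j+4\tau_j-\tfrac12\tau_jt_j(z)^{1/4}\big).\tag{12}$$

Let
$$h_j(x)=\frac{H_j(x+i0)-H_j(x-i0)}{2\pi i},\qquad\ell_j(v)=\int_Ivh_j\,dx.$$
Cauchy's formula gives $H_j(z)=\ell_j\big(1/(\cdot-z)\big)$. In particular, $\ell_j$ annihilates polynomials of degree at most $k+1$.

The partial fraction expansion $\varphi_i(x)=y_i\sum_{p\in P_i}(x-p)^{-1}$, summed symmetrically, converges uniformly on $I$. Therefore
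$$\ell_j(\varphi_i)=y_i\sum_{p\in P_i}H_j(p)=:\delta_{ji}+K_{ji}.$$

Whenever $|z-b_j|\ge\rho$, we have $t_j(z)\ge\rho/(y_j(2+\rho))$. Taking $\rho=|\operatorname{Im}p|$ and comparing with an integral gives
$$\frac{y_i}{y_j}\sum_{p\in P_i}(1+|p|)^{-3}e^{-t_j(p)^{1/4}}\le C.$$
Combining this with (12) and the choice $\rho=|b_i-b_j|$, we get, for all $i$,
$$|K_{ji}|\le C\exp\big(B_j+4\tau_j-c\tau_jd_j(b_i)\big).\tag{13}$$

Suppose that $i$ has level $l\le k+1$, and put $n=k+1-l$. Only poles with $|p-b_j|>My_j$ contribute to $K_{ji}$. We may thus take $\rho=\max\{My_j,y_i,|b_i-b_j|\}\le2$, which gives
$$|K_{ji}|\le C\exp\Big(B_j+4\tau_j-c\tau_j\big[d_j(b_i)+(M\varrho^n)^{1/8}\big]\Big).\tag{14}$$

**Step 3: the error matrix is a contraction.** We show that
$$\sum_jW_j|K_{ji}|\le\tfrac12W_i\quad\text{for every }i.\tag{15}$$
Let $i$ have level $l$. By (11) and (13), the levels $k\le l-2$ contribute at most
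$$Ce^{-\Theta/2}\sum_{k_0\le k\le l-2}e^{\omega_k(b_i)}\le\frac{Ce^{-\Theta/2}}{1-e^{-\varepsilon}}\,W_i .$$

Now let $k\ge l-1$ and $n=k+1-l$. By (10) and the definition of $\tau_j$,
$$B_j+\log\frac{W_j}{W_i}\le B_j+\sum_{l-1\le l'\le k-2}\beta_{l'}(b_j)+Cd_j(b_i)\le\varepsilon^{-1}\tau_j\varrho^{n/8}+Cd_j(b_i).$$
Choose $M$ so that $cM^{1/8}\ge\varepsilon^{-1}+5$. For large $\Theta$, (14) then gives
$$W_j|K_{ji}|\le CW_i\exp\big(-\tau_j\varrho^{n/8}-d_j(b_i)\big).$$
By (8), these terms sum to at most $CW_i\sum_{n\ge0}\exp(-\Theta\varrho^{n/8}/2)$. Taking $A$ large proves (15).

**Step 4: growth of the weights.** A *chain* is a possibly empty set of neurons whose levels differ pairwise by at least two. Let $Z_n(x)$ be the maximum of $\sum_j(B_j-d_j(x)/2)$ over chains with levels at most $n$.

By (10), $\beta_l(b_j)\le\beta_l(x)+Cd_j(x)$ for $l\le k$. Hence, for small $\varepsilon$,
$$B_j+5\tau_j-d_j(x)\le(1+5\varepsilon)\big(B_j-\tfrac12d_j(x)\big)+5\varepsilon\sum_{l<k}\varrho^{-(k-l)/8}\beta_l(x).$$
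Insert this into (9) and iterate. Since $\sum_{l\le n}\beta_l=\omega_n$, we obtain
$$\omega_n\le\varepsilon n+(1+5\varepsilon)Z_n+C\varepsilon\,\omega_n.\tag{16}$$

We claim that, with $q=2-\varepsilon$,
$$\mathbb E\,e^{qZ_n(x)}\le e^{C_\varepsilon Dn}.\tag{17}$$
Write $B_j=\sum_iv(j,i)$, where $v(j,i)\ge0$ is the contribution of the poles of neuron $i$. It vanishes unless $(w_i,b_i)$ lies in
$$U_j=\{(w,b):\tfrac49y_j\le1/w\le My_j,\ |b-b_j|\le My_j\},$$
a set of area at most $C_\varepsilon$. For such $i$, every pole other than $z_i$ lies in the lower half-plane or at height at least $\frac43\operatorname{Im}z_j$. Thus $v(j,j)\le C_\varepsilon$, and for $i\ne j$,
$$v(j,i)\le\mathbf 1_{U_j}(w_i,b_i)\Big(C_\varepsilon+\log_+\frac{y_j}{10|z_i-z_j|}\Big).$$

Fix a chain with $m$ members. Each point belongs to at most $C_\varepsilon$ of its sets $U_j$. The discs $|z-z_j|<y_j/10$ are disjoint, because the levels differ by at least two. On such a disc, $dw\,db$ is comparable to $y_j^{-2}$ times area measure, and $|z-z_j|^{-q}$ is integrable because $q<2$. Consequently
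$$\sum_{j,j'\in\text{chain}}v(j,j')\le C_\varepsilon m,\qquad\int\Big(e^{q\sum_{j\in\text{chain}}v(j,\cdot)}-1\Big)\,dw\,db\le C_\varepsilon m.$$
Also, the integral of $e^{-qd_j(x)/2}$ over all positions $(w_j,b_j)$ in one level is at most $C$.

Bound the maximum in $e^{qZ_n}$ by the sum over chains, and apply both parts of (F1). This gives
$$\mathbb E\,e^{qZ_n(x)}\le\sum_m\binom nm\big(C_\varepsilon De^{C_\varepsilon D}\big)^m\le e^{2C_\varepsilon Dn},$$
which is (17).

By (16) and (17), there is $q_1\in[2-C\varepsilon,2)$ with $\mathbb E\|e^{\omega_n}\|_{L^{q_1}}^{q_1}\le2e^{(C\varepsilon+C_\varepsilon D)n}$. By (10), $e^{\omega_n}$ varies by a bounded factor on intervals of length $\varrho^{-n}$. Hence
$$\|e^{\omega_n}\|_{L^2}\le C\varrho^{\,n(1/q_1-1/2)}\|e^{\omega_n}\|_{L^{q_1}}.$$
Markov's inequality and the Borel–Cantelli lemma now show that, almost surely,
$$\|e^{\omega_n}\|_{L^2}\le C(\Pi_D)\,\varrho^{(C\varepsilon+C_\varepsilon D)n}\quad\text{for all }n.\tag{18}$$

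**Step 5: the exact functional.** Let $v=a_0+\sum a_i\varphi_i$ be a finite sum. By (15), the system
$$c_i+\sum_jc_jK_{ji}=W_i\operatorname{sgn}a_i$$
has a solution with $|c_j|\le2W_j$, given by its Neumann series. Put $g_k=\sum_{j\text{ of level }k}c_jh_j$, extended by zero outside $I$. By (11) and (12),
$$|g_k|\le C\varrho^ke^{\omega_k}.$$

Fix an integer $\nu\ge s$, and let $k\ge\nu$. Each $h_j$ of level $k$ has $\nu$ vanishing moments, so it has a $\nu$-fold primitive supported in $\bar I$. Evaluate this primitive at $x$ by integrating over the side of $x$ away from $b_j$. By (12), its modulus is at most
$$C_\nu\,y_j^{\nu-1}e^{B_j+4\tau_j-c\tau_jd_j(x)},$$
with $c$ independent of $\nu$. By (11), $g_k$ thus has a $\nu$-fold primitive supported in $\bar I$ and bounded by $C_\nu\varrho^{k(1-\nu)}e^{\omega_k}$. Interpolation between $L^2(\mathbb R)$ and $H^{-\nu}(\mathbb R)$ gives
$$\|g_k\|_{H^{-s}(\mathbb R)}\le C_\nu\,\varrho^{k(1-s)}\|e^{\omega_k}\|_{L^2}.$$
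The levels $k<\nu$ obey the same estimate with a larger $C_\nu$.

If $s>1+C\varepsilon+C_\varepsilon D$, then (18) shows that $\sum_kg_k$ converges in $H^{-s}(\mathbb R)$. Its sum defines a functional $\ell$ on $H^s(I)$ whose norm is at most $C(\Pi_D)$, independently of $v$. By construction, $\ell(1)=0$ and $\ell(\varphi_i)=W_i\operatorname{sgn}a_i$. Therefore
$$\sum_iW_i|a_i|=\ell(v)\le C(\Pi_D)\|v\|_{H^s}.$$
Finally, $\beta_k\ge\varepsilon$ implies $W_i\ge c_\varepsilon w_i^{\varepsilon}$. Replacing $\varepsilon$ by $\varepsilon/C$ proves (3). ∎
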